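# Sharp Thresholds for Spectral Hub Detection in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hubs of a Gaussian graphical model are variables whose weighted degrees far exceed those of all other variables. The method of inverse principal components for hub detection (IPC-HD) looks for them in the leading eigenvectors of the precision matrix, and its guarantees rest on assumptions about the spectrum. We ask how strong hubs must be to appear in these eigenvectors when nothing is assumed about the spectrum. With $p$ variables and one hub, the critical ratio of hub to non-hub degrees is $\log p+O(1)$. With $r\ge2$ hubs, it jumps to $\{2\cos(\pi/(r+1))+o(1)\}\sqrt p$. We also determine the effect of limiting the number of eigenvectors, of sparsity, and of passing to partial correlations. The two critical ratios govern IPC-HD as soon as the sample size exceeds $(1+\epsilon)p$. Above them, a data-driven number of components recovers the hubs. Below them, there are models on which every tuning fails. Finally, a ridge version of the weighted degree avoids this barrier and tolerates the optimal order of covariance estimation error.

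## 1 Introduction

A Gaussian graphical model (GGM) records the conditional dependence among $p$ variables in their precision matrix. In genomics, neuroscience and economics, the target is often a short list of highly connected variables, called hubs, and the rest of the graph is a nuisance.

Several approaches are available. Hero and Rajaratnam [7] screen partial correlations. Tan et al. [15] and McGillivray et al. [10] build hubs into a penalized likelihood. Brownlees and Mesters [2] rank variables by the column norms of the inverse covariance matrix. Sánchez Gómez, Mo, Zhao and Liu [13] call a set of variables hubs when their squared column norms exceed all others by a factor $\tau$. Their method, IPC-HD, ranks variables by their mass on the leading eigenvectors of the precision matrix. Bogdan et al. [1] point out its sensitivity to scaling and near-collinearity, and work with partial correlations instead.

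The link between hubs and eigenvectors in [13] requires a condition on the tail eigenvalues and a lower bound on the mass of each hub in the spiked eigenspace. The statistical theory further requires all spikes to be of one order and all other eigenvalues to be of one order. Spikes of different orders are left open there. Related results for networks concern a hub added to a random graph [9, 12], or assume that the principal eigenvector is localized [14]. We are not aware of work that determines when the hub property alone puts the hubs at the top of the ranking.

In this paper, we find the separation $\tau$ at which this happens. The critical values are as follows.

| Setting | One hub | $r\ge2$ hubs |
|---|---|---|
| Precision or inverse correlation matrices | $\log p+O(1)$ | $\sim2\cos\frac{\pi}{r+1}\,\sqrt p$ |
| Non-hub subgraph of degree less than $d$ | $\sim\log d$ | $\sim2\cos\frac{\pi}{r+1}\,\sqrt d$ |
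| Partial correlations | $\sim\frac\pi2\sqrt p$ | $\asymp p^{2/3}$ |

The first row, with its leading constants, remains the threshold for IPC-HD computed from $n\ge(1+\epsilon)p$ observations. By comparison, for $\tau=p^\beta$ the sample covariance guarantee in [13] needs $n\gtrsim p^{3-2\beta}$ as well as the spectral conditions. For a general covariance estimator, a ridge filter raises the tolerated relative error from the order $\tau/p$ of [13] to the optimal order $\sqrt{\tau/p}$.

Section 2 gives the population thresholds. Section 3 describes two procedures, and Section 4 gives their guarantees. Section 5 discusses what remains open. All proofs are in the Supplementary Materials below.

## 2 Gaussian Graphical Models and Hub Visibility

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $e_k$ for the coordinate vectors. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

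Let $\Theta=\Sigma^{-1}$ be a $p\times p$ precision matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $v_1,\dots,v_p$. Let $P_s$ project onto the span of $v_1,\dots,v_s$. Following [13], the *weighted degree* and the *influence measure* of variable $k$ are
$$\alpha_k=\|\Theta e_k\|^2,\qquad \omega_k^{(s)}=\|P_se_k\|^2=\sum_{i\le s}v_{ik}^2 .$$
A set $\mathcal H$ is a *$(\tau,c)$-set of hubs* if
$$\min_{h\in\mathcal H}\alpha_h\ge\tau\max_{k\notin\mathcal H}\alpha_k,\qquad \max_{h\in\mathcal H}\alpha_h\le c\min_{h\in\mathcal H}\alpha_h .$$
Throughout, $r=|\mathcal H|$ and $c>1$ are fixed.

### 2.1 Motivation

Let $p$ be a large even square, and define $\Theta$ by
$$\Theta^2=I+\tfrac p2\,v_1v_1^\top+\sqrt p\,v_2v_2^\top+\tfrac{\sqrt p}2\,v_3v_3^\top .$$
The three unit vectors have disjoint supports.

- The vector $v_1$ has squared entry $1/(2\sqrt p)$ at variable 1, and is otherwise spread evenly over $p/2$ variables.
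- The vector $v_2$ is spread evenly over $\sqrt p$ variables.
- The vector $v_3$ has squared entry $1/2$ at variable 2, and is otherwise spread evenly over $\sqrt p$ variables.

Then $\alpha_1=\alpha_2=1+\sqrt p/4$, and all other degrees are at most 2. So $\{1,2\}$ is a hub set with separation $\sqrt p/8$. However, variable 2 has no influence for $s\le2$. For $s=3$, variable 1 ranks below the whole support of $v_2$. Each hub can be found with some $s$, but no single $s$ finds both.

### 2.2 The Visibility Threshold

**Definition 1 (Visibility).** For $\gamma\ge1$, a set $\mathcal H$ is *$\gamma$-visible at $s$* if $\lambda_s>\lambda_{s+1}$ and
$$\min_{h\in\mathcal H}\omega_h^{(s)}>\gamma\max_{k\notin\mathcal H}\omega_k^{(s)} .$$
The threshold $\tau_r^*(p,S,\gamma)$ is the supremum of those $\tau$ for which some $p\times p$ precision matrix has a $(\tau,c)$-set of $r$ hubs that is not $\gamma$-visible at any $s\le S$.

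For $\gamma=1$, visibility says that some cutoff on the influence measures returns exactly $\mathcal H$. Larger $\gamma$ gives the margin required of an influential set in [13]. Put $\chi_r=2\cos\{\pi/(r+1)\}$.

**Theorem 1.** *Let $p\to\infty$ and $S\to\infty$, with $S\le p/2$ and $1\le\gamma=o(p)$. Then*
$$\tau_r^*(p,S,\gamma)\sim M:=\begin{cases}p/S+\gamma\log(p/\gamma),&r=1,\\[2pt] \max\{p/S,\ \chi_r\sqrt{\gamma p}\},&r\ge2.\end{cases}$$
*Moreover, $|\tau_1^*(p,\lfloor p/2\rfloor,1)-\log p|\le3$ for all large $p$. Both statements remain true when $\Theta$ is restricted to inverses of correlation matrices.*

IPC-HD considers $s\le p/2$. For this range and $\gamma=1$, the threshold is asymptotic to
$$T_1(p)=\log p,\qquad T_r(p)=\chi_r\sqrt p\quad(r\ge2).$$

The jump from one hub to two has a simple cause. A variable of degree at most one has mass at most $1/t$ on the eigenvalues with $\lambda_i^2>t$. A hub must cross this envelope once its degree exceeds the area under it, which is about $\log p$. Different hubs, however, may cross it on different ranges of $t$. These ranges are forced to share a point only at separation $\chi_r\sqrt p$. The constant $\chi_r$ enters as the largest eigenvalue of a path on $r$ vertices.

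Theorem 1 also prices the number of components. About $p/\tau$ eigenvectors may be needed, so no bounded number suffices when $\tau=o(p)$.

An irregular bulk is not needed for failure. Adding a small multiple of $I$ to our examples preserves their eigenvectors and nearly preserves their separation. For $r\ge2$, this gives examples near $T_r(p)$ with only $2r-1$ spikes over an almost flat bulk. One spike has order $p^{1/2}$ and the others have order $p^{1/4}$.

For sparse graphs, the dimension disappears from the threshold.

**Corollary 1.** *Restrict Definition 1 to matrices in which every non-hub has fewer than $d$ neighbors among the non-hubs. For $S=\lfloor p/2\rfloor$ and $\gamma=1$, the threshold is $\{1+o(1)\}T_r(d)$ as $d\to\infty$, uniformly in $p\ge d$.*

### 2.3 Hubs and Partial Correlations

One may hope that a scale-free definition removes the difficulty. Rescale the variables so that $\Theta$ has unit diagonal. Define hubs through $\sum_{l\ne k}\Theta_{lk}^2$, the sum of squared partial correlations, in place of $\alpha_k$. Let $\tau_r^\circ(p)$ be the resulting threshold, with $\gamma=1$ and every $s<p$ allowed.

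**Theorem 2.** *As $p\to\infty$, we have $\tau_1^\circ(p)\sim\frac\pi2\sqrt p$, and $\tau_r^\circ(p)\asymp p^{2/3}$ for $r\ge2$.*

Both thresholds increase, because a hub can now draw its degree from the bottom of the spectrum. If the eigenvectors are instead ordered by $|\lambda_i-1|$, the proof of the upper bounds in Theorem 1 applies to $|\Theta-I|$. On this scale, one should therefore use both ends of the spectrum.

## 3 Methodology

Suppose we observe $n>p$ independent $N_p(0,\Sigma)$ vectors and know $r$. An unknown mean costs one observation.

The quantity $\lambda_s^2\omega_k^{(s)}$ is at most $\alpha_k$ for every $s$. It can therefore be compared across different $s$, and a large value certifies a hub. This suggests the following choice of $s$, which needs no spectral gap.

> **Algorithm 1: IPC-HD with an adaptive number of components**
>
> **Input:** the sample covariance matrix and $r$.
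>
> 1. Compute the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ and the influence measures $\hat\omega_k^{(s)}$ of its inverse.
> 2. With $\ell=\log\log p$, call $s$ *admissible* if $\hat\lambda_s\ge\ell\,p^{-1}\sum_i\hat\lambda_i$. Return the empty set if no $s$ is admissible.
> 3. Let $\hat s$ maximize $\hat\lambda_s^2\,\hat\omega_{(r)}^{(s)}$ over admissible $s$, where $\hat\omega^{(s)}_{(r)}$ is the $r$-th largest influence measure.
>
> **Output:** the $r$ variables with the largest $\hat\omega_k^{(\hat s)}$.

Below the threshold, a hard cutoff in the spectrum can fail for every $s$, so we also consider a smooth one. Let $\hat\Sigma$ be any symmetric estimator, and let $\rho>0$ bound $\|\hat\Sigma-\Sigma\|$. Define the *ridge degrees*
$$\tilde\alpha_k=\|(\hat\Sigma+3\rho I)^{-1}e_k\|^2 .$$
These are a regularized form of the column norms in [2], and they are also defined when $n<p$.

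## 4 Theoretical Properties

### 4.1 IPC-HD on the Sample Covariance Matrix

When $n$ is proportional to $p$, the sample spectrum is a distorted version of the population spectrum. The distortion does not move the threshold.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and let $p\to\infty$ with $n\ge(1+\epsilon)p$.*

*(I) If $\tau\ge(1+\epsilon)T_r(p)$, then Algorithm 1 returns $\mathcal H$ with probability tending to one, uniformly over all precision matrices with a $(\tau,c)$-set $\mathcal H$ of $r$ hubs.*

*(II) If $\tau\le(1-\epsilon)T_r(p)$, there are inverse correlation matrices with a $(\tau,c)$-set $\mathcal H$ of $r$ hubs such that, with probability tending to one,*
$$\{k:\hat\omega_k^{(s)}\ge\kappa\}\ne\mathcal H\quad\text{for all }s\le p/2\text{ and all }\kappa .$$
*This failure occurs with both the sample covariance matrix and the sample correlation matrix.*

Part (I) assumes no sparsity, eigengap or bound on the condition number. Part (II) covers the eigenvalue-ratio rule and the over-estimate $\lfloor p/5\rfloor$ of [13]. It also covers a choice of $(s,\kappa)$ made with knowledge of $\mathcal H$.

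### 4.2 Ridge Degrees on a General Covariance Estimator

The next result shows that the barrier comes from the hard cutoff.

**Theorem 4.** *Let $\mathcal H$ be a $(\tau,c)$-set of $r$ hubs, let $a=\min_{h\in\mathcal H}\alpha_h/\tau$, and suppose $\|\hat\Sigma-\Sigma\|\le\rho$. The hubs have the $r$ largest ridge degrees in each of the following cases.*

*(I) $\sqrt\tau>3+9\rho\sqrt a\,\sqrt{p+rc\tau}$.*

*(II) For some $s$, we have $\lambda_1/\lambda_s\le K$ and $\lambda_{s+1}/\lambda_p\le K$, and the relative error $\mathcal E=\rho/\|\Sigma\|$ satisfies $\sqrt\tau>6K+9K\mathcal E\sqrt{p+rc\tau}$.*

*Conversely, for $1\le\tau\le p/(4r)$, there are two models with different $(\tau,c)$-sets of $r$ hubs whose covariance matrices lie within $\sqrt{2\tau/p}$ of a common matrix. Both have $a=2$, $\|\Sigma\|=1$ and $K=1$.*

Thus constant separation suffices for an accurate estimator, and no rule can tolerate an arbitrary error of larger order than $\sqrt{\tau/p}$. Case (II) includes the setting of [13, Theorem 2]. For $\tau=p^\beta$, it relaxes the requirement $\mathcal E\lesssim p^{-(1-\beta)}$ there to $\mathcal E\lesssim p^{-(1-\beta)/2}$. With the error bounds for masked and thresholded estimators used in [13], the factor $p^{2(1-\beta)}$ in the sample size becomes $p^{1-\beta}$.

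## 5 Discussion

The hub property alone makes hubs visible in the leading eigenvectors once the separation passes an explicit threshold. That threshold is logarithmic for one hub and polynomial for two or more. These are worst-case results, and particular models may be much easier.

Theorem 1 also applies outside graphical models. For any matrix $Y$ with $p$ columns, take $\Theta=(Y^\top Y)^{1/2}$. The degrees are then the squared column norms of $Y$, and the influence measures are its rank-$s$ leverage scores [6]. The theorem says when the heaviest columns must have the highest leverage at some rank.

We have not determined the constant in Theorem 2 for $r\ge2$. It would also be useful to allow a growing or unknown number of hubs.

## Supplementary Materials

### A. A common level for all hubs

A $(\tau,c)$-set is also a $(\tau',c)$-set for $\tau'<\tau$. In proving visibility, we may therefore take $\tau$ equal to the claimed bound. We scale $\Theta$ so that $\min_{\mathcal H}\alpha_h=\tau$. With $t_i=\lambda_i^2$, this gives
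$$\alpha_k\le1\ \ (k\notin\mathcal H),\qquad \tau\le\alpha_h\le c\tau\ \ (h\in\mathcal H),\qquad \sum_it_i\le p+rc\tau. \tag{1}$$

Let $F_k(t)=\sum_{i:t_i>t}v_{ik}^2$. Then $\int_0^\infty F_k=\alpha_k$ and $tF_k(t)\le\alpha_k$. Hence, if some $t\ge t_{S+1}$ has $tF_h(t)>\gamma$ for all hubs $h$, then $\mathcal H$ is $\gamma$-visible at $s=\#\{i:t_i>t\}\le S$.

Part (a) of the next lemma is the usual comparison of weak and strong $L^1$ norms. Part (b) uses the classical relation between continued fractions and positive tridiagonal matrices; see [3].

**Lemma 1.** *Let $F_1,\dots,F_r:[0,\infty)\to[0,1]$ be nonincreasing, vanish on $[B,\infty)$, and have integrals at least $\tau$. Let $x\ge0$ and $\gamma\ge1$. Suppose that $\min_htF_h(t)\le\gamma$ for every $t\ge x$.*

*(a) If $r=1$, then $\tau\le\max(x,\gamma)+\gamma\log_+(B/\gamma)$.*

*(b) If $r\ge2$, $L>0$ and $xL+\chi_r^2\gamma B\le L^2$, then $\tau\le L+2\delta+\gamma^2B/\delta^2$ for every $\delta>0$.*

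*(c) If $\gamma$ is fixed, $B\to\infty$ and $x=o(T_r(B))$, then $\tau\le\{\gamma+o(1)\}T_r(B)$.*

*Proof.* For (a), bound $F_1$ by 1 below $\max(x,\gamma)$ and by $\gamma/t$ above it.

For (b), put $b=\gamma B$. Let $A_r$ be the adjacency matrix of the path on $r$ vertices, so that $\|A_r\|=\chi_r$. Split a unit vector $w$ into its odd and even coordinates $w_o$ and $w_e$. Then
$$xw_1^2+\sqrt b\,w^\top A_rw\le x\|w_o\|^2+2\chi_r\sqrt b\,\|w_o\|\|w_e\|\le\Big(x+\frac{\chi_r^2b}L\Big)\|w_o\|^2+L\|w_e\|^2\le L .$$
With $L'=L+2\delta$, it follows that
$$L'I-(x+\delta)e_1e_1^\top-\sqrt b\,A_r\succeq\delta I .$$
The pivots of this matrix are $d_1=L'-x-\delta$ and $d_{j+1}=L'-b/d_j$. Each is at least $\delta$, because $1/d_j$ is a diagonal entry of the inverse of the leading $j\times j$ block. Set $y_0=x+\delta$ and $y_j=b/d_j\le b/\delta$. Then
$$y_{j-1}+b/y_j=L',\qquad 1\le j\le r .$$

Say that $h$ *fails* at $t$ if $tF_h(t)\le\gamma$. If $h$ fails at both $u$ and $u'$, where $0<u\le u'$, then monotonicity gives
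$$\tau\le\int F_h\le u+\gamma(u'-u)/u+b/u' . \tag{2}$$

Suppose first that $y_j\le y_{j-1}$ for some $j$, and take the least such $j$. Some $h$ fails at $y_{j-1}\ge x$, and (2) with $u=u'=y_{j-1}$ gives $\tau\le L'$.

Otherwise $x<y_0<\dots<y_r$. There are $r+1$ points and $r$ functions, so some $h$ fails at two points $y_i<y_j$. Now (2) gives
$$\tau\le y_i+b/y_{i+1}+\gamma y_j/y_i\le L'+\gamma b/\delta^2 .$$

Part (c) follows from (a), or from (b) with $L=x+\chi_r\sqrt{\gamma B}$ and $\delta=B^{1/3}$. ∎

### B. Proof of Theorem 1

Note that $M=o(p)$ and $\gamma=o(M)$. Fix a small $\eta>0$, and let $p$ be large.

#### B.1 Upper bounds

Suppose that $\tau=(1+3\eta)M$ and that $\mathcal H$ is not $\gamma$-visible at any $s\le S$. Lemma 1 applies with $x=t_{S+1}$ and $B=t_1$. By (1),
$$B+Sx\le\theta p,\qquad \theta=1+rc\tau/p\to1 .$$

For $r=1$, part (a) gives $\tau\le\theta p/S+\gamma+\gamma\log(\theta p/\gamma)\sim M$, a contradiction.

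For $r\ge2$, take $L=\theta M$. Since $p/S\le M$ and $\chi_r^2\gamma p\le M^2$,
$$xL+\chi_r^2\gamma B\le\theta M^2(Sx+B)/p\le L^2 .$$
Part (b) with $\delta=\eta M$ gives $\tau\le(\theta+2\eta)M+O(\gamma/\eta^2)$, again a contradiction.

Finally, take $r=\gamma=1$, $S=\lfloor p/2\rfloor$ and $\tau=\log p+3$. Then $x\le\theta p/(S+1)\le2\theta$. Part (a) gives $\tau\le\log p+2+o(1)$, which is false.

#### B.2 From designs to precision matrices

A *design* consists of levels $t_1>\dots>t_m\ge1$ and vectors $z_1,\dots,z_q\in\mathbb R^m$, with $m+q=o(p)$. The first $r$ vectors belong to the hubs. The others belong to non-hubs that we call *decoys*. Put $D=\mathrm{diag}(t_i)$. The *mass* of $z_k$ at level $t_i$ is $z_{ki}^2$, and its *degree* is $z_k^\top Dz_k$. We require that each decoy has degree at most one, and that
$$\sum_it_i\le(1-\eta)p,\qquad \sum_kz_kz_k^\top\preceq(1-\eta)I . \tag{3}$$

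**Lemma 2.** *For large $p$, the vectors of a design are the first $q$ columns of an $m\times p$ matrix $V$ with $VV^\top=I$ and $V\mathbf 1=0$, whose other columns have degree at most one.*

*Proof.* Let $z=\sum_kz_k$ and $N=\lceil\eta p/2\rceil$. By (3), $\|z\|^2\le q$. Append $N$ copies of $-z/N$. Each has degree at most $pq/N^2=o(1)$, and the columns now sum to zero. Since $q/N\to0$, the matrix
$$R=I-\sum_kz_kz_k^\top-zz^\top/N$$
satisfies $0\preceq R\preceq I$.

Let $N'=\lfloor(p-q-N)/2\rfloor$, so that $2N'\ge(1-\eta)p$ and $N'\ge m$. Write $\frac12D^{1/2}RD^{1/2}=UU^\top$ with $U\in\mathbb R^{m\times N'}$. Every real symmetric matrix is orthogonally similar to one with constant diagonal [8]. Applying this to $U^\top U$, we may assume that the columns $u_i$ of $U$ have equal norms. Then $\|u_i\|^2\le\operatorname{tr}D/(2N')\le1$. Append the $2N'$ columns $\pm D^{-1/2}u_i$, and a zero column if needed. ∎

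Let $\Pi$ project onto the orthogonal complement of the span of $\mathbf 1$, the rows of $V$, and $\{e_h:h\in\mathcal H\}$. For $0<\sigma<1/4$, define
$$\Theta_\sigma=V^\top D^{1/2}V+\sigma\Pi .$$
This matrix is positive semidefinite, with rank $m'\ge p-r-1$. Its first $m$ eigenvectors are the rows of $V$. Its degrees are within $\sigma^2$ of the degrees of the columns of $V$. Also, $\omega_h^{(m')}=\omega_h^{(m)}$ for every hub.

Say that $s\le m$ is *blocked* if $\omega_h^{(s)}<\gamma\omega_k^{(s)}$ for some hub $h$ and non-hub $k$. If $m$ is blocked, then
$$\omega_h^{(s)}\le\omega_h^{(m')}<\gamma\omega_k^{(m)}\le\gamma\omega_k^{(s)},\qquad m\le s\le m' . \tag{4}$$
So if every $s\le\min(S,m)$ is blocked, the hubs are not $\gamma$-visible at any $s\le S$. The strict inequalities involve only $P_1,\dots,P_m,P_{m'}$, and $\Theta_\sigma$ has an eigengap at each of these indices. They therefore persist in a neighborhood of $\Theta_\sigma$.

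Every such neighborhood contains a multiple of an inverse correlation matrix. Indeed, let $J=\mathbf 1\mathbf 1^\top/p$ and $\Theta'=\Theta_\sigma+\xi(I-J)+\xi^2J$. As $\xi\downarrow0$, we have $\xi^2\Theta'^{-1}\to J$, so $\Delta=\mathrm{diag}(p\xi^2\Theta'^{-1})^{1/2}\to I$. Thus
$$\Theta_{\sigma,\xi}:=\Delta\Theta'\Delta\to\Theta_\sigma ,$$
and $\Theta_{\sigma,\xi}^{-1}$ has constant diagonal.

It remains to find designs that block every $s\le\min(S,m)$, and whose hub degrees are at least $\{1-O(\eta)\}M$ with ratios below $c$. In the designs below, all unspecified masses are zero.

#### B.3 Three designs

**The shelf.** Suppose $p/S\ge\eta M$, so that $S=o(p)$. Take $S+r$ distinct levels in $[(1-4\eta)p/S,\,(1-3\eta)p/S]$. Give hub $j$ mass $1-2\eta$ at the $(S+j)$-th level. Condition (3) holds. The hubs have zero influence for $s\le S$, so these $s$ are blocked. All hub degrees are $\{1-O(\eta)\}p/S$.

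**The chain, for $r\ge2$.** Put $B=(1-2\eta)p$, $b=\gamma B$, $\phi=\pi/(r+1)$, and
$$y_j=\sqrt b\,\frac{\sin j\phi}{\sin(j+1)\phi},\qquad 0=y_0<y_1<\dots<y_{r-1}<y_r=\infty .$$
The addition formula for sines gives $y_{j-1}+b/y_j=\chi_r\sqrt b$ for $1\le j\le r$. For small $\eta$, take the $2r-1$ levels
$$B>y_{r-1}>(1-\eta)y_{r-1}>\dots>y_1>(1-\eta)y_1 ,$$
and assign masses as follows.

- For $j<r$, decoy $j$ has mass $1/y_j$ at level $y_j$.
- For $j<r$, hub $j$ has mass $(1-2\eta)\gamma/y_j$ at level $B$.
- For $j>1$, hub $j$ has mass $1-2\eta$ at level $(1-\eta)y_{j-1}$.

For $1\le j<r$, we have $y_j=o(p)$ and $\gamma/y_j\to0$, so (3) holds. Hub $j$ has degree
$$(1-2\eta)\{b/y_j+(1-\eta)y_{j-1}\}=\{1-O(\eta)\}\chi_r\sqrt{\gamma p}.$$

At $s=1$, hub $r$ has zero influence. The hubs together have influence $o(1)$, so some non-hub has influence at least $1/(2p)$. For $s\ge2$, the level $t_s$ is $y_j$ or $(1-\eta)y_j$ for some $j$. Hub $j$ then has influence $(1-2\eta)\gamma/y_j$, while decoy $j$ has $1/y_j$. Hence every $s\le m$ is blocked.

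Using the shelf when $M=p/S$, and the chain otherwise, proves the theorem for $r\ge2$.

**The ladder, for $r=1$.** Given levels $t_1>\dots>t_m$ and $0<g<\gamma$, let decoy $i$ have mass $1/t_i$ at level $t_i$. Choose the masses of the hub so that its first $s$ masses sum to $g/t_s$. Every $s\le m$ is blocked, and $\sum_kz_kz_k^\top\preceq\{(1+g)/t_m\}I$. Summation by parts shows that the hub has degree
$$g\sum_{s=1}^m(1-t_{s+1}/t_s),\qquad t_{m+1}:=0. \tag{5}$$

Take $g=(1-\eta)\gamma$ and $t_i=\eta^2p(1-\eta)^{i-1}$, stopping at the last level that is at least $M$. The levels sum to at most $\eta p$, and (3) holds. Since $M/\gamma\to\infty$, the degree (5) is at least
$$g\eta m\ge(1-\eta)^2\gamma\log(\eta^2p/M)=(1-\eta)^2\gamma\log(p/\gamma)-o(M).$$
This is enough if $p/S<\eta M$. Otherwise, append the shelf below the ladder. Condition (3) still holds, every $s\le S$ is blocked, and the hub degree gains $\{1-O(\eta)\}p/S$.

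For the additive bound, take $\gamma=1$, $g=1-1/p$, and $t_i=p/(2i^2)$ for $i\le m=\lfloor\sqrt{p/8}\rfloor$. Then $\sum_i t_i<0.83p$ and $t_m\ge4$, so (3) holds with $\eta=0.1$. With $\gamma_E$ denoting Euler's constant, (5) equals
$$g\sum_{j=1}^m\Big(\frac2j-\frac1{j^2}\Big)=\log p-\log8+2\gamma_E-\frac{\pi^2}6+o(1)>\log p-3 .\qquad∎$$

### C. Proof of Corollary 1

Take $\tau=(1+\eta)T_r(d)$ and normalize as in (1). Each row of the non-hub block of $\Theta$ has $\ell_1$ norm at most $\sqrt d$, so this block has operator norm at most $\sqrt d$. The rest of $\Theta$ has Frobenius norm at most $\sqrt{2rc\tau}$. Hence $t_1\le\{1+o(1)\}d$. Also $t_{S+1}\le3$ by (1). Lemma 1(c) now gives visibility.

For the lower bound, take the ladder or chain example in dimension $d$. If $p>d$, add $p-d$ independent variables of precision $1/2$. Every $s\le m$ is still blocked. At any $s>m$ with an eigengap, the added variables have influence one, so the hubs are not visible. ∎

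### D. Proof of Theorem 2

The matrices $\Theta$ and $\Theta-I$ have the same ordered eigenvectors. Every symmetric matrix with zero diagonal is a positive multiple of some $\Theta-I$. We may therefore work with an arbitrary such matrix $\Omega$, whose squared column norms are the degrees.

Let $\mu_k$ put mass $v_{ik}^2$ on the $i$-th eigenvalue of $\Omega$. This probability measure has mean zero, and its variance is the degree of $k$. Put $G_k(u)=\mu_k((u,\infty))$. Visibility means that $\min_{\mathcal H}G_h(u)>\max_{k\notin\mathcal H}G_k(u)$ for some real $u$.

**Upper bounds.** We may assume $\tau=o(p)$ and normalize as in (1), so that $L=\|\Omega\|\le\{1+o(1)\}\sqrt p$. Cantelli's inequality gives $G_k(u)\le1/(1+u^2)$ for non-hubs and $u>0$. For $Z\sim\mu_h$, we have $EZ_-=EZ_+=\int_0^LG_h$. Suppose that the hubs are not visible.

If $r=1$, then $G_h(u)\le1/(1+u^2)$ for all $u>0$. Therefore
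$$\tau\le EZ_+^2+L\,EZ_-\le\log(1+L^2)+\tfrac\pi2L .$$
If $r\ge2$, some hub has $G_h(u)\le u^{-2}$ at $u=L^{1/3}$. For that hub,
$$\tau\le2L\,EZ_+\le2L(u+L/u^2)=4L^{4/3}.$$

**A gadget.** Let $\mu$ be a mean-zero probability measure with finitely many atoms $\theta_j$. It is the spectral measure, at the first coordinate, of a symmetric matrix with eigenvalues $\theta_j$. Rotating the other coordinates brings this matrix to the form
$$\begin{pmatrix}0&b^\top\\ b&\mathrm{diag}(a_i)\end{pmatrix},\qquad \sum_i(a_i^2+b_i^2)\le\sum_j\theta_j^2 .$$
Call the first coordinate the root. Replace each other coordinate $i$ by a clique of $n_i=\lceil a_i^2+b_i^2\rceil+2$ vertices with edge weights $a_i/(n_i-1)$. Join each of these vertices to the root with weight $b_i/\sqrt{n_i}$.

The root and the normalized clique indicators span an invariant subspace, on which the new matrix acts as the old one. So the root still has spectral measure $\mu$. The new matrix has zero diagonal, all other vertices have degree at most one, and there are at most $\sum_j(\theta_j^2+3)$ vertices.

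A *decoy at $u>0$* is the root of the gadget for the mean-zero measure on $\{u,-1/u\}$. It has degree one and mass $1/(1+u^2)$ at $u$. Our examples are disjoint unions of gadgets, padded with isolated vertices. An isolated vertex has $G_k(u)=1$ for $u<0$, so only $u\ge0$ needs checking.

**Lower bound for $r=1$.** Fix a grid $0=u_0<\dots<u_m$, and place a decoy at each $u_i>0$. Give the hub the tail $G_h=(1-\eta)/(1+u_i^2)$ on $[u_{i-1},u_i)$, with $G_h=0$ on $[u_m,\infty)$. Make its mean zero with an atom at $-L$, where $L=(1-\eta)\sqrt p$, and put its remaining mass at zero.

Fewer than $p$ vertices are used, and the hub is never visible. Its degree is at least $L\int_0^\infty G_h$. The integral approaches $(1-\eta)\pi/2$ as the grid is refined and extended.

**Lower bound for $r\ge2$.** Let $L=\sqrt{p/(2r)}$, $u_*=L^{1/3}$ and $w=1/(1+u_*^2)$, so that $wL<u_*$. Place a decoy at $u_*$. Give hub 1 mass $w/2$ at each of $\pm L$, and its remaining mass at zero. Give every other hub the mean-zero measure on $\{wL,-L\}$.

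At most $(r+1)L^2+o(p)<p$ vertices are used. Every hub has degree $wL^2\sim(p/2r)^{2/3}$. For $u\ge wL$, we have $G_2(u)=0$. For $0\le u<wL$, hub 1 has tail $w/2$ and the decoy has tail $w$. So the hubs are never visible. ∎

### E. Proof of Theorem 3

Algorithm 1 and the influence measures are unchanged by scalar multiplication. We may therefore write the inverse sample covariance matrix as
$$\hat\Theta=\Theta^{1/2}W\Theta^{1/2},\qquad W=(n-p)(G^\top G)^{-1},$$
where $G$ is an $n\times p$ standard Gaussian matrix. Constants $C$ depend only on $r$, $c$ and $\epsilon$. We use two standard facts.

- For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$ [4, Theorem II.13].
- If $U$ is a fixed $p\times m$ matrix with orthonormal columns, then $\{U^\top(G^\top G)^{-1}U\}^{-1}$ is a standard Wishart matrix with $n-p+m$ degrees of freedom [11, Theorem 3.2.11].

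Consequently, for each such $U$ with $m=o(p)$, with probability $1-O(p^{-2})$,
$$C^{-1}I\preceq W\preceq CI,\qquad \|U^\top WU-I\|\le C\sqrt{(m+\log p)/p}. \tag{6}$$

#### E.1 Part (I)

Take $\tau=(1+\epsilon)T_r(p)$ and normalize as in (1). Then $\lambda_1^2\le\{1+o(1)\}p$ and $\bar\lambda:=\operatorname{tr}\Theta/p\le2$. Let $P$ project onto the eigenvectors with $\lambda_i>\sqrt\ell$. By (1), $\operatorname{rank}P\le2p/\ell$ and $\operatorname{tr}(P\Theta)\le2p/\sqrt\ell$. The bounds below hold simultaneously with probability $1-O(p^{-1})$.

*Step 1: the largest eigenvalue.* Since $\Theta\preceq\lambda_1P+\sqrt\ell\,I$, (6) gives
$$\hat\lambda_1=\|W^{1/2}\Theta W^{1/2}\|\le\lambda_1\|PWP\|+C\sqrt\ell\le\{1+o(1)\}\sqrt p .$$

*Step 2: the columns.* Let $u=\Theta^{1/2}e_k/\sqrt{\Theta_{kk}}$, and write $Wu=(u^\top Wu)u+w$. By (6), $u^\top Wu=1+o(1)$ and $\|w\|\le C$. Thus
$$\hat\Theta e_k=\{1+o(1)\}\Theta e_k+\zeta_k,\qquad \zeta_k=\sqrt{\Theta_{kk}}\,\Theta^{1/2}w .$$
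By orthogonal invariance, $w/\|w\|$ has the law of $g/\|g\|$ with $g\sim N(0,I-uu^\top)$. For a fixed matrix $A$, Gaussian concentration gives $\|Ag\|\le\|A\|_F+2\|A\|\sqrt{\log p}$ and $\|g\|\ge\sqrt p/2$, with probability $1-O(p^{-2})$. Hence, for every $k$ and $Q\in\{I,P\}$,
$$\|Q\zeta_k\|^2\le C\,\Theta_{kk}\{\operatorname{tr}(Q\Theta)+\lambda_1\log p\}/p .$$

Now $\Theta_{kk}\le\sqrt{\alpha_k}$. For hubs, this gives $\|\zeta_h\|^2=O(\sqrt\tau)$, so $\|\hat\Theta e_h\|^2\ge\{1-o(1)\}\tau$. For non-hubs, it gives
$$\|P\zeta_k\|=o(1),\qquad \|\zeta_k\|^2\le C\bar\lambda+o(1). \tag{7}$$

*Step 3: the noise avoids the admissible eigenspaces.* Let $s$ be admissible, so that $\hat\lambda_s\ge\ell\bar\lambda/C$ by (6). For a unit vector $y$ in the range of the sample projection $\hat P_s$,
$$\ell^{-1/2}\|(I-P)y\|^2\le y^\top\Theta^{-1}y\le Cy^\top\hat\Theta^{-1}y\le C/\hat\lambda_s .$$
Therefore $\|\hat P_s(I-P)\|^2\le\min\{1,\,C/(\sqrt\ell\,\bar\lambda)\}$. Together with (7), this gives $\|\hat P_s\zeta_k\|=o(1)$. So, uniformly over non-hubs $k$ and admissible $s$,
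$$\hat\lambda_s^2\,\hat\omega_k^{(s)}\le\|\hat P_s\hat\Theta e_k\|^2\le1+o(1). \tag{8}$$

*Step 4: conclusion.* Consider the sample tail functions $\hat F_h$ of the hubs. Take $\gamma=1+\epsilon/2$, $B=\{1+o(1)\}p$ and $x=(\ell\operatorname{tr}\hat\Theta/p)^2=O(\ell^2)$. By Steps 1 and 2, these functions vanish beyond $B$ and their integrals violate the conclusion of Lemma 1(c). Hence some $t\ge x$ has $t\hat F_h(t)>\gamma$ for all hubs.

The index $s=\#\{i:\hat\lambda_i^2>t\}$ is admissible, and $\hat\lambda_s^2\hat\omega_{(r)}^{(s)}>\gamma$. The same inequality therefore holds at $\hat s$. By (8), all $r$ selected variables are hubs.

#### E.2 Part (II)

Take $\gamma=1$ and $S=\lfloor p/2\rfloor$, with $\eta$ small in terms of $r$, $c$ and $\epsilon$. For $r\ge2$, use the chain. For $r=1$, use the geometric ladder, started at $t_1=p/\log^4p$. The hub degrees exceed $(1-\epsilon/2)T_r(p)$ for large $p$.

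In both designs, $m=O(\log p)$ and the ratios $\lambda_{s+1}/\lambda_s$ are bounded away from one. Each $s\le m$ is blocked by a pair $(h,k)$ with
$$\|P_se_k\|-\|P_se_h\|\ge\eta/(2\lambda_s). \tag{9}$$

First put $\sigma=0$ and $\Lambda=D^{1/2}$. On the row space of $V$, the matrix $\Theta_0^{1/2}W\Theta_0^{1/2}$ acts as $\Lambda^{1/2}(I+E)\Lambda^{1/2}$, where $E=VWV^\top-I$. By (6), $\|E\|\le\delta:=C\sqrt{\log p/p}$ with probability tending to one.

We use a relative perturbation argument, as in [5]. The eigenvalues satisfy $|\hat\lambda_i/\lambda_i-1|\le\delta$, so they are distinct. A unit eigenvector $y$ for $\hat\lambda_i$ satisfies
$$(\hat\lambda_i-\lambda_j)y_j=\sqrt{\lambda_j}\,(E\Lambda^{1/2}y)_j,\qquad \|\Lambda^{1/2}y\|^2\le\hat\lambda_i/(1-\delta).$$
Thus $|y_j|\le C\delta\sqrt{\lambda_j/\lambda_i}$ for $j>i$. It follows that, for $s<m$,
$$\lambda_s\|\hat P_s-P_s\|=\lambda_s\|(I-P_s)\hat P_s\|\le Cm\delta\sqrt{\lambda_s\lambda_{s+1}} .$$
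The right side is $O((\log p)^{-1/2})$ for the ladder and $O(p^{-1/8}\sqrt{\log p})$ for the chain. Also $\hat P_m=P_m$. By (9), every $s\le m$ is blocked in the sample.

Now fix $n$, $p$, and a value of $W$ in this event. For $\sigma>0$, the matrix $\Theta_\sigma^{1/2}W\Theta_\sigma^{1/2}$ has the same range as $\Theta_\sigma$, so $\hat P_{m'}=P_{m'}$. As $\sigma\downarrow0$, its first $m$ spectral projections converge to those just considered. The blocking inequalities and (4) therefore hold in the sample for all small $\sigma$. For such a $\sigma$, they also hold for $\Theta_{\sigma,\xi}$ when $\xi$ is small.

Moreover, as $\xi\downarrow0$ we have $\xi^2\hat\Theta^{-1}\to JW^{-1}J$, a positive multiple of $J$. The ratios of the sample variances tend to one, so the same inequalities hold for the sample correlation matrix. By dominated convergence, we can choose deterministic $\sigma$, and then $\xi$, at a cost of at most $1/p$ in probability. ∎

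### F. Proof of Theorem 4

Rescale so that $a=1$. Then (1) holds, and $\rho$ is multiplied by the original $\sqrt a$. Let $R=(\Sigma+3\rho I)^{-1}$ and $\hat R=(\hat\Sigma+3\rho I)^{-1}$. Since $\|\hat R\|\le1/(2\rho)$ and $\hat R-R=\hat R(\Sigma-\hat\Sigma)R$,
$$\|\hat Re_k-Re_k\|\le\tfrac12\|Re_k\| .$$
It is therefore enough that $\|Re_h\|>3\|Re_k\|$ for all hubs $h$ and non-hubs $k$.

The eigenvalues of $R$ are $\lambda_i/(1+3\rho\lambda_i)$. Hence $\|Re_h\|\ge\sqrt\tau/(1+3\rho\lambda_1)$ and $\|Re_k\|\le1$. Since $\lambda_1^2\le p+rc\tau$, this proves (I).

In case (II), splitting the spectrum at $s$ gives $\|Re_k\|\le(1+3\rho\lambda_s)^{-1}+\lambda_{s+1}$. Using $\lambda_p\le1$ and $\rho\lambda_p=\mathcal E$, we get
$$(1+3\rho\lambda_1)\|Re_k\|\le K+K\lambda_p(1+3\rho\lambda_1)\le2K+3K\mathcal E\lambda_1 ,$$
which proves (II).

For the converse, let $N=p-r-1\ge p/2$ and $w=(2\tau-1)/N$, so that $rw\le1$. Let $\mathcal H$ be an $r$-subset of $\{1,\dots,r+1\}$. Let $v$ equal $\sqrt w$ on $\mathcal H$, zero on the remaining element of $\{1,\dots,r+1\}$, and $\sqrt{(1-rw)/N}$ elsewhere.

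Put $\Theta^2=I+Nvv^\top$. The hubs have degree $2\tau$, and all other degrees are at most 2. Also $\Sigma=I-\{1-(N+1)^{-1/2}\}vv^\top$. For two different choices of $\mathcal H$,
$$\|\Sigma-\Sigma'\|\le\|v-v'\|=\sqrt{2w}\le\sqrt{8\tau/p}.$$
Their midpoint is within $\sqrt{2\tau/p}$ of both. ∎
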